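# Less Than One Sample per Local Arm: Best-Arm Identification in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MARMax and MAVMax treat a local joint action as known after $m$ samples. For large teams their formula for $m$ falls below one and is rounded up. We ask whether this rounding is necessary: can a team find a near-optimal joint action in fewer pulls than one local reward table has entries? We show that it can, with no relation assumed between the tables. With $A$ actions per agent and pairwise rewards, $O((A+A^2/d)\varepsilon^{-2}\ln A)$ pulls suffice on every coordination graph of average degree $d$. A lower bound against adaptive algorithms shows that, on every graph with degrees at most $A$, the degree sequence determines the minimax error at every budget, up to a subpolynomial factor. On complete hypergraphs of any fixed arity, $A$ agents need only $O(A\varepsilon^{-2}\ln A)$ pulls. Finally, for a star with $s$ spokes and fixed accuracy, the sample complexity is $\Theta(A^2/\min\{\sqrt A,\ln 2s\})$. Very large stars therefore need $\Theta(A^{3/2})$ pulls.

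**KEYWORDS:** multi-agent bandits, coordination graphs, best-arm identification, minimax bounds, approximate inclusion–exclusion

## 1 INTRODUCTION

Picture a wireless network in which each base station must choose one of $A$ antenna configurations. The quality of service between two nearby stations depends on both choices, so each such pair has an unknown table of $A^2$ mean rewards. One trial of the network returns one noisy entry from every table. If $A$ is in the hundreds, the operator may have to commit to a joint configuration long before any table has been filled in.

This is best-arm identification in a *multi-agent multi-armed bandit (MAMAB)*. Bargiacchi et al. [3] address it with MARMax and MAVMax. Given $\rho$ tables, these algorithms consider an entry known after $m=\lceil \ln(2/\delta)/(2\rho\varepsilon^2)\rceil$ samples. The expression inside the ceiling tends to zero as the team grows. Yet when all rewards are zero, both algorithms visit every entry before they stop, because an unvisited entry always looks better than a known one.

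In this paper we study the regime $m<1$, in which a team averages less than one sample per entry. We obtain three results.

- **Every graph.** Let agent $i$ have degree $d_i\le A$. After $mA^2$ pulls, the minimax gap to the optimal team reward is
$$\sum_i\min\{d_i,\sqrt{d_i/m}\},$$
up to a factor $e^{O(\sqrt{\ln NA})}$, where $N$ is the number of agents (Corollary 4.4). On a $d$-regular graph, about a $(\ln A)/d$ fraction of each table is enough for any fixed accuracy.
- **Larger scopes.** If every set of $c$ agents has a table and $N\le A$, the sample complexity is $A^c/(N^{c-1}\varepsilon^2)$ up to logarithmic factors (Theorems 3.2 and 4.2).
- **Stars.** A star has average degree below two, but its tables need not be filled in either. At fixed accuracy, $\Theta(A^2/\min\{\sqrt A,\ln 2s\})$ pulls are necessary and sufficient with $s$ spokes (Theorems 3.3 and 4.2).

We know of no earlier MAMAB guarantee for arbitrary tables that is informative when $m<1$.

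## 2 BACKGROUND

**Definition 2.1.** A MAMAB has $N$ agents, each with action set $[A]$, $A\ge3$, and a known coordination hypergraph $G$. The hypergraph has $\rho$ distinct scopes $e$ of $c\ge 2$ agents each, and every agent lies in some scope. Pulling $\mathbf a\in[A]^N$ reveals a reward $f^e(\mathbf a^e)\in[0,1]$, with mean $\mu^e(\mathbf a^e)$, for every $e$. Rewards are drawn independently across scopes and pulls. The mean team reward is $\mu(\mathbf a)=\sum_e\mu^e(\mathbf a^e)$.

When $c=2$ we call $G$ a graph. An algorithm makes at most $n$ pulls, possibly adaptively, and recommends $\hat{\mathbf a}$. Throughout, $m=n/A^c$. We define
$$R(G,n)=\inf_{\text{algorithms}}\ \sup_{\text{rewards}}\ \mathbb E\Big[\max_{\mathbf a}\mu(\mathbf a)-\mu(\hat{\mathbf a})\Big],\qquad n^*(G,\varepsilon)=\min\{n:R(G,n)\le\varepsilon\rho\}.$$
By Markov's inequality, $n^*(G,\varepsilon\delta)$ pulls give a PAC$(\varepsilon,\delta)$ guarantee in the sense of [3]. Conversely, such a guarantee requires $n^*(G,\varepsilon+\delta)$ pulls in the worst case.

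Order $A$ pulls are always needed. Give each agent a secret uniform action, and let $f^e$ be the fraction of agents in $e$ that play theirs. Even if told after each pull which agents succeeded, an algorithm recommends a given agent's secret action with probability at most $(n+1)/A$. Hence $n^*(G,\varepsilon)\ge(1-\varepsilon)A-1$.

We will often use the maximal inequality
$$\mathbb E\max_i U_i\le\lambda^{-1}\ln\sum_i\mathbb E e^{\lambda U_i},\qquad\lambda>0. \tag{1}$$

## 3 FRACTIONAL VMAX

MAVMax, following V-MAX [19], replaces the missing samples of an entry by the maximum reward. Algorithm 1 uses the same formula with a real number $m$. It applies the formula to every entry, including those sampled more than $m$ times.

> **Algorithm 1: FracVMax**
>
> **Input:** a budget $n$; set $m=n/A^c$.
> 1. Pull $n$ independent, uniformly random joint actions.
> 2. For each entry, record its number of samples $n^e(\mathbf a^e)$ and their sum $q^e(\mathbf a^e)$.
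> 3. Set $\hat\mu^e(\mathbf a^e)=\big(q^e(\mathbf a^e)+m-n^e(\mathbf a^e)\big)/m$.
> 4. **Return** a maximiser of $\sum_e\hat\mu^e(\mathbf a^e)$.

When $m\ll1$, these estimates are far from uniformly accurate. A joint action that was actually pulled can be underestimated by order $\rho/m$. We only need to rule out overestimation.

Call one minus a reward a *loss*. For a set $H$ of scopes, let $L_H(\mathbf a)=\sum_{e\in H}L^e(\mathbf a)$, where $L^e(\mathbf a)=1-\mu^e(\mathbf a^e)$. Let $S_H(\mathbf a)$ be the total loss observed on the entries $\mathbf a^e$, $e\in H$. FracVMax minimises $S_G$, and $\mathbb E S_G(\mathbf a)=mL_G(\mathbf a)$ for each fixed $\mathbf a$, including an optimal one. Its expected gap is therefore at most $\mathcal E(G)$, where
$$\mathcal E(H)=\mathbb E\max_{\mathbf a}\big[L_H(\mathbf a)-S_H(\mathbf a)/m\big].$$
The function $\mathcal E$ is subadditive over disjoint sets, and $\mathcal E(H)\le|H|$.

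### 3.1 Arbitrary Graphs

Let $c=2$ and put
$$\eta_k=\min\Big\{1,\sqrt{\tfrac{\ln A}{m\min\{k,A\}}}\Big\}.$$
Suppose first that $H$ joins disjoint agent sets $X$ and $Y$, with $|X|+|Y|\le M$, and that each $j\in Y$ has at most $k$ edges in $H$. We claim that
$$\mathcal E(H)\le18Mk\eta_k. \tag{2}$$
This is trivial if $\eta_k=1$. Otherwise write $\eta=\eta_k$, $p=1/A$ and $\lambda=\eta/(1+pk)$. Note that $m=np^2$ and $\ln A\le\eta^2np$. Define the increasing function
$$\Gamma(u)=u-(1-e^{-\lambda u})/\lambda\le\min\{u,\lambda u^2/2\},\qquad u\ge 0.$$
Let $n_i(x)$ count the pulls in which $i$ plays $x$. Let $u_{jt}=u_{jt}(\mathbf a)$ count the $H$-neighbours $i$ of $j\in Y$ that play $a_i$ in pull $t$. With sums over edges $ij\in H$, $i\in X$, we decompose $mL_H-S_H=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm{II}=p\sum_{ij}L^{ij}(\mathbf a)\big(np-n_i(a_i)\big),\qquad \mathrm{III}=p\sum_{j,t}\Gamma(u_{jt}),$$
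$$\mathrm I=p\sum_{ij}L^{ij}(\mathbf a)\,n_i(a_i)-\mathrm{III}-S_H(\mathbf a).$$

*First term.* Fix $\mathbf a$ and condition on the plays of $X$. Then $S_H(\mathbf a)=\sum_{j,t}\xi_{jt}U_{jt}$, with all these variables independent. Here $\xi_{jt}\sim\mathrm{Bernoulli}(p)$ indicates that $j$ plays $a_j$. The variable $U_{jt}\in[0,u_{jt}]$ is the loss that its $u_{jt}$ edges would then produce. We have
$$\mathbb E e^{-\lambda\xi_{jt}U_{jt}}=1-p\lambda\,\mathbb E[U_{jt}-\Gamma(U_{jt})]\le e^{-p\lambda(\mathbb EU_{jt}-\Gamma(u_{jt}))}.$$
Thus $\mathbb Ee^{\lambda\mathrm I}\le1$, and (1) gives $\mathbb E\max_{\mathbf a}\mathrm I\le M\ln A/\lambda\le2\eta Mkm$.

*Second term.* We have $\mathbb Ee^{\sigma(np-n_i(x))}\le e^{\sigma^2np/2}$ for $\sigma>0$, and $\mathbb Ee^{n_i(x)}\le e^{(e-1)np}$. By (1),
$$\mathbb E\max_x(np-n_i(x))\le\sqrt2\,\eta np,\qquad\mathbb E\max_xn_i(x)\le3np. \tag{3}$$
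The first maximum is nonnegative and $L^{ij}\in[0,1]$, so $\mathbb E\max_{\mathbf a}\mathrm{II}\le\sqrt2\,\eta Mkm$.

*Third term.* Put $u_0=4(1+pk)$ and $v=(u-u_0)_+$. Since $\Gamma'(u)\le\lambda u_0+\Gamma'(v)$, integration gives $\Gamma(u)\le4\eta u+\Gamma(v)$. Also,
$$e^{\Gamma(v)}-1\le\lambda v^2e^v/2\le\lambda ue^{2(u-u_0)}.$$
Each $u_{jt}$ is binomial with at most $k$ trials, so $\mathbb E[u_{jt}e^{2u_{jt}}]\le kp\,e^{2+7pk}\le kp\,e^{2u_0}$. Hence $\mathbb Ee^{\Gamma(v_{jt})}\le e^{\lambda kp}$. For fixed $j$, these variables are independent over $t$ and involve at most $k$ coordinates of $\mathbf a$. By (1),
$$\mathbb E\max_{\mathbf a}\sum_t\Gamma(v_{jt})\le k\ln A+\lambda knp\le2\eta knp.$$
By (3), $\mathbb E\max_{\mathbf a}4\eta\sum_tu_{jt}\le12\eta knp$. So $\mathbb E\max_{\mathbf a}\mathrm{III}\le14\eta Mkm$. Adding the three bounds proves (2).

Now let $G$ be any graph. Direct each edge away from an endpoint of smallest degree. For each power of two $k$, let $H_k$ contain the edges whose tail has degree in $[k,2k)$. These edges lie among the $N_k$ agents of degree at least $k$.

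Put each of those agents in $X$ or $Y$ at random, and keep the edges of $H_k$ directed from $Y$ to $X$. Every edge is kept with probability $1/4$. Convexity of the maximum and (2) then give $\mathcal E(H_k)\le144N_kk\eta_k$. The function $k\eta_k$ is increasing, and grows by a factor of at least $\sqrt2$ when $k$ doubles. Therefore
$$\sum_kN_kk\eta_k=\sum_i\sum_{k\le d_i}k\eta_k\le3.42\sum_id_i\eta_{d_i}.$$
Together with $\sum_i\sqrt{d_i}\le2\rho/\sqrt d$ for $d=2\rho/N$, this proves our first theorem.

**Theorem 3.1.** *On every graph, the expected gap of FracVMax is at most $500\sum_id_i\eta_{d_i}$. In particular, if the average degree is $d$, then*
$$n^*(G,\varepsilon)=O\Big(\Big(A+\frac{A^2}{d}\Big)\frac{\ln A}{\varepsilon^2}\Big).$$

### 3.2 Larger Scopes

For general $c$ we use the argument behind Janson's inequality [14]. Fix $\mathbf a$ and one pull. Let $W_e$ be the loss observed on the entry $\mathbf a^e$, or zero if that entry was not played, and let $W=\sum_eW_e$. For a given $e$, write $W=W'+W''$, where $W'$ collects the scopes that meet $e$.

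Condition on the plays and the reward of $e$. Both $W'$ and $W''$ are increasing in the remaining independent variables, namely the indicators that agents play $a_i$ and the losses that $\mathbf a$ would receive. The law of $W''$ is unaffected by the conditioning. Decreasing functions of independent variables are positively correlated [9], so for $\lambda\ge0$,
$$\mathbb E[W_ee^{-\lambda W}]\ge\mathbb E[W_ee^{-\lambda W'}]\,\mathbb Ee^{-\lambda W''}\ge\big(\mathbb EW_e-\lambda\mathbb E[W_eW']\big)\,\mathbb Ee^{-\lambda W}.$$
Let $V=\sum_{e\cap e'\ne\emptyset}A^{|e\cap e'|}$, summed over ordered pairs. Since $\mathbb E[W_eW_{e'}]\le A^{|e\cap e'|-2c}$, summing over $e$ and integrating in $\lambda$ gives
$$\ln\mathbb Ee^{\lambda(\mathbb EW-W)}\le\lambda^2A^{-2c}V/2.$$
The pulls are independent, so (1) yields $\mathcal E(G)\le\sqrt{2NV\ln A/n}$. If every $c$-set is a scope, then $V=O_c(\rho^2\sum_{j=1}^c(A/N)^j)$. We obtain the following.

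**Theorem 3.2.** *On the complete $c$-uniform hypergraph, FracVMax has expected gap at most $\varepsilon\rho$ after $O_c\big((A+A^c/N^{c-1})\varepsilon^{-2}\ln A\big)$ pulls.*

### 3.3 Stars

A star has one hub and $s$ spokes, and Theorem 3.1 gives no saving there. The hub must maximise
$$V(x)=\frac1s\sum_j\max_y\mu^j(x,y).$$
We will estimate this average without letting any spoke find its own maximum. Each spoke reports a nearly unbiased estimate with large variance, and averaging removes the variance.

Our subroutine is Median Elimination [8]. Given $b$ arms with rewards in $[0,1]$, it uses $O(b\eta^{-2}\ln(2/\delta))$ samples and returns an $\eta$-optimal arm with probability at least $1-\delta$. In this subsection $\eta=\varepsilon/10$, and implied constants may depend on $\eta$.

Fix the hub's action and one spoke, whose best mean is $v$. Fix a threshold $\tau$ and an integer $Q\ge0$ with $4^Q\le A$. Split the spoke's actions into $4^Q$ blocks of size at most $2A4^{-Q}$.

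Running Median Elimination on a block and then resampling the returned arm gives a *level-$r$ check* that costs $O((r+1)A4^{-Q})$ samples. It accepts if the block's best mean is at least $\tau+\eta$ and rejects if it is at most $\tau$. In either case it errs with probability at most $\eta^28^{-r-1}$.

To draw $X_r\in\{0,1\}$, choose a uniform block, run independent checks of levels $0,\dots,r$, and record whether all accept. The means $x_r=\mathbb EX_r$ are nonincreasing. Now define
$$Y_0=1,\qquad Y_{r+1}=Y_r\,(1-4^rX_rY_r'), \tag{4}$$
where $Y'_r$ is a copy of $Y_r$ and the three variables on the right are independent. This recursion is modelled on the interleaving of amplification and error reduction in quantum search [11].

*Mean.* Put $y_r=\mathbb EY_r$ and $\alpha_r=4^rx_ry_r$, so that $y_{r+1}=y_r(1-\alpha_r)$. By induction $y_r,\alpha_r\in[0,1]$, because $0\le\alpha_{r+1}\le4\alpha_r(1-\alpha_r)$. There are two cases of interest.

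- If $v\le\tau$, then $y_{Q+1}\ge1-\sum_r4^rx_r\ge1-\eta^2/4$.
- If $v\ge\tau+\eta$, then $4^Qx_Q\ge1/2$, so $y_{Q+1}\le y_Q(1-y_Q/2)\le1/2$.

*Cost and size.* One draw of $Y_{Q+1}$ uses $2^{Q-r}$ copies of $X_r$. Its cost is therefore $O(\sum_r2^{Q-r}(r+1)^2A4^{-Q})=O(A2^{-Q})$. If $|Y_r|\le2^{b}$ with $b\ge0$, then $|Y_{r+1}|\le2^{2b+2r+1}$. It follows that $|Y_{Q+1}|\le2^{6\cdot2^Q}$.

Draw $\tau$ uniformly from $[0,1]$. Let $W$ be one minus the product of $P=\lceil1/\eta\rceil$ independent copies of $Y_{Q+1}$ at this threshold. Then $\mathbb E[W\mid\tau]$ always lies in $[0,1]$. It is at most $\eta$ when $\tau\ge v$, and at least $1-\eta$ when $\tau\le v-\eta$. Hence $|\mathbb EW-v|\le2\eta$.

Choose the largest $Q$ with $4^Q\le A$ and $1+2^{6P2^Q}\le\eta\sqrt s$. Then $|W|\le\eta\sqrt s$ and $2^Q=\Theta(\min\{\sqrt A,\ln2s\})$.

> **Algorithm 2: StarMax**
> 1. To *evaluate* $x$, hold the hub at $x$ while all spokes draw independent values $W$ in parallel. Report their average, clipped to $[0,1]$.
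> 2. Choose the hub's action by Median Elimination on these evaluations, with $\delta=\eta$.
> 3. Hold that action while all spokes run Median Elimination in parallel, with $\delta=\eta$. **Return** the resulting joint action.

The unclipped average has standard deviation at most $\eta$, so an evaluation has mean within $3\eta$ of $V(x)$. If no $Q$ exists, then $s=O(1)$. In that case let $W$ be a fresh sample of the arm returned by Median Elimination with $\delta=\eta$. This gives the same accuracy at cost $O(A)$.

Step 2 uses $O(A)$ evaluations and loses at most $8\eta s$ in expectation. Step 3 uses $O(A)$ pulls and loses at most $2\eta s$. We have shown:

**Theorem 3.3.** *On a star with $s$ spokes, StarMax has expected gap at most $\varepsilon s$ after $O_\varepsilon\big(A^2/\min\{\sqrt A,\ln2s\}\big)$ pulls.*

## 4 HARD ENVIRONMENTS

We now construct random environments on which no adaptive algorithm does much better. Any local reward that a construction does not mention is identically zero.

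### 4.1 Decoy Rows

A *row* is a vector $g\in\{0,1\}^B$. A sample from its column $y$ is Bernoulli with mean $\frac12+\Delta g(y)$, where $0<\Delta\le\frac14$. A *test* samples columns adaptively and outputs $Z\in[0,1]$. Its *advantage* between two laws for $g$ is the absolute difference between the two values of $\mathbb EZ$. We want one law that is usually zero and one that is usually nonzero, such that tests have tiny advantage.

We use a variant of the dual polynomial for OR [21]. Fix an integer $\ell\ge1$, and let $J=2\ell$ and $D=1400$. On the nodes $\{0,1\}\cup\{Dr^2:1\le r\le J\}$, put the weights $\omega_t=1/\prod_{t'\ne t}(t-t')$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $J$. Direct calculation gives
$$|\omega_1|\ge|\omega_0|,\qquad\frac{|\omega_{Dr^2}|}{|\omega_0|}=\frac2{Dr^2-1}\cdot\frac{J!^2}{(J-r)!(J+r)!}\le\frac4{Dr^2}.$$
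Normalise the weights of each sign. This gives laws $\pi_0,\pi_1$ with the same first $J$ moments, such that $\pi_b$ has mass at least $1-1/200$ at the node $b$.

To draw $g\sim\nu_b$, draw $t\sim\pi_b$ and give $g$ independent Bernoulli$(\theta)$ entries, with $\theta=6t/B$. We assume that $\theta_{\max}=24D\ell^2/B$ is at most $1/(2e)$. Then $\nu_0(g\ne0)\le0.01$ and $\nu_1(g=0)\le1/200+e^{-6}\le0.01$.

Consider a test with at most $T$ samples. Let $w_y$ be the likelihood ratio of $g(y)=1$ against $g(y)=0$ on its samples from column $y$. Writing $\mathbb E_*$ for expectation under $g=0$, its expected output at parameter $\theta$ is the polynomial
$$F(\theta)=\mathbb E_*\Big[Z\prod_y\big(1+\theta(w_y-1)\big)\Big].$$
If $T\le\ell$, its degree is at most $\ell$ and the advantage is zero.

For larger $T$ we bound $F$ on the complex circle $|\theta|=r$, where $r=e\theta_{\max}\le\frac12$. Define
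$$\varphi(w)=1+(w-1)\operatorname{Re}\theta+8r\,(w-1-\ln w).$$
We have $w-1-\ln w\ge\frac14\min\{|w-1|,(w-1)^2\}$. For complex $z$ we also have $|1+z|\le1+\operatorname{Re}z+\min\{|z|^2/2,2|z|\}$. These inequalities imply
$$\varphi(w)\ge|1+\theta(w-1)|\qquad\text{and}\qquad\varphi(w)\ge\tfrac12.$$
Under $\mathbb E_*$, each sample multiplies one $w_y$ by $1\pm2\Delta$ with equal probabilities. In expectation, this raises $\varphi(w_y)$ by
$$-4r\ln(1-4\Delta^2)\le24r\Delta^2\le48r\Delta^2\varphi(w_y).$$
Since $\varphi(1)=1$, we obtain $|F(\theta)|\le\mathbb E_*\prod_y\varphi(w_y)\le e^{48r\Delta^2T}$.

By Cauchy's estimate, the coefficient of $\theta^i$ in $F$ is at most $e^{48r\Delta^2T}r^{-i}$ in absolute value. The first $J$ moments agree, so the advantage is at most
$$e^{48r\Delta^2T}\sum_{i>J}e^{-i}\le e^{48r\Delta^2T-2\ell}.$$
As $r=O(\ell^2/B)$, this proves the following lemma.

**Lemma 4.1.** *There is an absolute constant $0<\zeta\le\frac14$ with the following property. For integers $B,\ell$ with $1\le\ell\le\zeta\sqrt B$, there are laws $\nu_0,\nu_1$ on $\{0,1\}^B$ with $\nu_0(g\ne0)\le0.01$ and $\nu_1(g=0)\le0.01$. Tests with at most $\zeta B/(\Delta^2\ell)$ samples have advantage at most $e^{-\ell}$ between them. Tests with at most $\ell$ samples have advantage zero.*

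### 4.2 Stars and Complete Hypergraphs

Take $c-1$ disjoint sets of hubs and a further set of $s$ spokes. There are $h$ *tuples* consisting of one hub from each set. Suppose that every tuple forms a scope with every spoke. For each spoke $j$ and each $x\in[A]^{c-1}$, we draw a row $g_{j,x}\in\{0,1\}^A$. When a tuple plays $x$ and spoke $j$ plays $y$, their reward is Bernoulli with mean $\frac12+\Delta g_{j,x}(y)$.

Under $\mathbb P_0$, the rows are drawn independently from $\nu_0$. For each $x$ at which more than $s/10$ rows are nonzero, all $s$ rows are then reset to zero. By Markov's inequality, a given $x$ is reset with probability at most $0.1$. Under $\mathbb P_x$, the $s$ rows at $x$ are instead drawn independently from $\nu_1$, with no reset.

Suppose that tests with at most $T$ samples have advantage at most $1/(10s)$, and that $nh\le TA^{c-1}/10$. Let $\hat p(x)$ be the fraction of tuples that play $x$ in the recommendation. Set $Z_x=1-\hat p(x)$ if tuples played $x$ at most $T$ times in total, and $Z_x=0$ otherwise. Lemma 4.1 requires $A\ge16$, so in every run the average of $Z_x$ over $x$ is at least $0.8$.

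The value $Z_x$ can be computed with at most $T$ samples from each row at $x$. Undoing the reset and then switching these rows one at a time gives $\mathbb E_xZ_x\ge\mathbb E_0Z_x-0.2$. Hence $\mathbb E_x\hat p(x)\le0.4$ on average over $x$.

Measure team reward above the baseline $hs/2$. Under $\mathbb P_x$, the optimum has expectation at least $0.99\Delta hs$, whereas the recommendation earns at most $\Delta hs(\hat p(x)+0.1)$. So $R(G,n)\ge\Delta hs/3$. Taking $T=\zeta A/(\Delta^2\ell)$ and the largest permitted $\Delta$, we find
$$R(G,n)\ge\frac{hs}3\min\Big\{\frac14,\sqrt{\frac{\zeta}{10\,mh\ell}}\Big\}\qquad\text{whenever }\ln(10s)\le\ell\le\zeta\sqrt A. \tag{5}$$

For a star, $h=1$. We may also take $T=\ell=\lfloor\zeta\sqrt A\rfloor$ and $\Delta=\frac14$. This gives $R(G,n)\ge s/12$ for $n\le A\lfloor\zeta\sqrt A\rfloor/10$, however large $s$ is. Bounded values of $A$ are covered by Section 2. For a complete hypergraph, we take all $c$ sets of size $\lfloor N/c\rfloor$ in (5). With Theorem 3.3, this gives:

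**Theorem 4.2.** *(a) For fixed $0<\varepsilon<1/12$, a star with $s$ spokes has*
$$n^*(G,\varepsilon)=\Theta_\varepsilon\Big(\frac{A^2}{\min\{\sqrt A,\ln2s\}}\Big).$$
*(b) Let $c\le N\le A$, with $A$ larger than an absolute constant and $\varepsilon$ smaller than a constant depending on $c$. Then the complete $c$-uniform hypergraph has $n^*(G,\varepsilon)=\Omega_c\big(A^c/(N^{c-1}\varepsilon^2\ln N)\big)$.*

### 4.3 Every Graph

The previous environment uses the fact that all spokes see the same hub actions. In a large graph, different regions can test different actions at once. We therefore split the good hub action into $K$ shares, using the parity scheme of visual cryptography [18]. A spoke learns almost nothing about it unless it examines all $K$ shares closely.

Let $G$ be any graph, let $n\ge1$, and put
$$\Lambda=\ln(NA),\qquad\psi(k)=\min\{k,\sqrt{k/m}\},\qquad\Psi=\sum_i\psi(d_i).$$
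Write $a\succeq b$ if $a\ge e^{-C\sqrt\Lambda}b$ for an absolute constant $C$. We will show that $R(G,n)\succeq\Psi$. Set
$$K=\lceil\sqrt\Lambda\rceil,\qquad\ell=\lceil\ln(10NK)\rceil,\qquad B=\lfloor A/K\rfloor.$$

*Few actions.* If $\ell>\zeta\sqrt B$, then $A=O(\Lambda^{5/2})$ and a standard argument suffices. Fix a surjection $\chi:[A]\to\{\pm1\}$, draw independent uniform signs $\sigma_i$, and put $\Delta_i=1/(8\sqrt{nd_i})$. Give edge $ij$ the Bernoulli mean
$$\tfrac12+\Delta_i\sigma_i\chi(a_i)+\Delta_j\sigma_j\chi(a_j).$$
Flipping $\sigma_i$ changes the law of the data by KL divergence at most $1/3$. By Pinsker's inequality, $\chi(\hat a_i)\ne\sigma_i$ with probability at least $1/4$, at a cost of $2\Delta_id_i$. Thus $R(G,n)\ge\Psi/(16A)\succeq\Psi$. From now on, assume $\ell\le\zeta\sqrt B$.

*Low degrees.* A minimal edge cover of $G$ consists of disjoint stars and has at least $N/2$ edges. Place independent environments from Section 4.2 on these stars. Their expected gaps add, so (5) gives $R(G,n)\succeq N\psi(1)$.

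Recall the directed edge classes $H_k$ and the counts $N_k$ from Section 3.1. Since $\psi(k)/k$ is nonincreasing, $\Psi\le2\sum_k|H_k|\psi(k)/k$. There are at most $2\Lambda$ classes, so we can fix $k$ such that
$$s_0:=\frac{|H_k|}{8k}\ge\frac{\Psi}{32\Lambda\psi(k)}\ge\frac{N_k}{32\Lambda}. \tag{6}$$
Put $p=16^{-K}/(512K\Lambda^2)$. We have $s_0\le N$ and $\psi(k)\le k\psi(1)$. So if $k<128K\Lambda/p$, then (6) gives $N\psi(1)\succeq\Psi$ and we are done. Assume $k\ge128K\Lambda/p$.

*Choosing hubs and spokes.* Call an agent a *candidate* if its out-degree in $H_k$ is at least $k/(8\Lambda)$. By (6), the other agents account for at most half of $H_k$. All out-degrees are below $2k$, so there are at least $2s_0$ candidates.

Independently label each of the $N_k$ agents as a hub of type $t$ with probability $p$ for each $t\in[K]$, and leave it unlabelled otherwise. A *spoke* is an unlabelled candidate with at least $h=\lfloor pk/(16\Lambda)\rfloor$ neighbours of every type.

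A candidate is labelled with probability at most $1/4$. Its number of neighbours of a given type is binomial, with mean at least $pk/(8\Lambda)\ge16K$. By Chebyshev's inequality, this number is below $h$ with probability at most $1/(4K)$. Each candidate is thus a spoke with probability at least $1/2$.

Let $s$ and $M$ be the numbers of spokes and hubs. Then $\mathbb Es\ge s_0$, and (6) gives $\mathbb E[8\cdot16^K\Lambda M]\le s_0/2$. We fix a labelling with
$$s\ge s_0/2+8\cdot16^K\Lambda M. \tag{7}$$
For each spoke, select $h$ neighbours of every type and arrange them into $h$ disjoint tuples, each with one hub of each type.

*The environment.* Reserve $K$ disjoint blocks of $B$ actions. For each spoke $j$, type $t$ and action $x$, draw a bit $b_{j,t,x}$. Given the bits, independently draw rows $g_{j,t,x}\sim\nu_{b_{j,t,x}}$. Place each row on block $t$ and extend it by zero. A selected edge between a hub $i$ of type $t$ and a spoke $j$ has Bernoulli mean $\frac12+\Delta g_{j,t,a_i}(a_j)$, where
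$$\Delta=\min\Big\{\frac14,\sqrt{\frac{\zeta\gamma B}{A\,mh\ell}}\Big\},\qquad\gamma=(8N)^{-1/K}.$$
Under $\mathbb P_0$, the bits are independent and uniform. For $z\in[A]^K$, the law $\mathbb P_z$ conditions $\sum_tb_{j,t,z_t}$ to be odd at every spoke $j$.

*Finding $z$ is necessary.* Let $\phi_j(z')$ indicate that at least one of the $K$ rows $g_{j,t,z'_t}$ is nonzero, and put $q_b=\nu_b(g=0)$. Any $K-1$ of the conditioned bits at a spoke are independent and uniform, so
$$\mathbb E_z\phi_j(z')=1-\Big(\frac{q_0+q_1}2\Big)^K+\beta\,\mathbf 1[z'=z],\qquad\beta=\Big(\frac{q_0-q_1}2\Big)^K\ge4^{-K}.$$
The blocks are disjoint. The team reward of $\mathbf a$ above the constant baseline is therefore at most
$$\Delta\sum_j\sum_u\phi_j(\mathbf a^u),$$
where $u$ ranges over the tuples of $j$. Equality holds when every hub of type $t$ plays $z_t$ and the spokes respond optimally.

For fixed hub actions, the inner sums are independent over $j$ and lie in $[0,h]$. Apply Hoeffding's lemma and (1) to the $A^M$ choices of hub actions. The expected maximum of the centred double sum is at most $h\sqrt{sM\ln A/2}$, which is at most $hs\beta/4$ by (7).

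Let $\hat p(z)$ be the fraction of the $hs$ tuples that play $z$ in the recommendation. The expected gap under $\mathbb P_z$ is then at least
$$\Delta hs\beta\,\big(\mathbb E_z[1-\hat p(z)]-\tfrac14\big). \tag{8}$$

*Finding $z$ is hard.* Put $T=\zeta B/(\Delta^2\ell)$. Call the row $(j,t,x)$ *light* if the selected type-$t$ neighbours of $j$ played $x$ at most $T$ times in total. For each $j$ and $t$, at most $nh/T\le\gamma A$ rows are not light.

Set $Z_z=1-\hat p(z)$ if every spoke $j$ has a light row $(j,t,z_t)$, and $Z_z=0$ otherwise. In every run, the average of $Z_z$ over $z$ is at least $1-s\gamma^K-A^{-K}\ge3/4$.

Now pass from $\mathbb P_0$ to $\mathbb P_z$ one spoke at a time. When switching spoke $j$, write $Z_z=\sum_tZ^{(t)}$ according to the first $t$ for which $(j,t,z_t)$ is light.

With all other rows fixed, $Z^{(t)}$ is a test of that row with at most $T$ samples. Indeed, it can stop and output zero as soon as the row is about to exceed its budget. The switch leaves the joint law of the other rows unchanged. Given those rows, the law of this row is a mixture of $\nu_0$ and $\nu_1$, both before and after the switch. By Lemma 4.1, $\mathbb EZ^{(t)}$ changes by at most $e^{-\ell}$. In total,
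$$|\mathbb E_zZ_z-\mathbb E_0Z_z|\le sKe^{-\ell}\le\tfrac1{10}.$$

So some $z$ has $\mathbb E_z[1-\hat p(z)]\ge\mathbb E_zZ_z\ge1/2$, and (8) gives $R(G,n)\ge\Delta hs\beta/4$. Each of $\beta$, $\gamma$, $B/A$, $1/\ell$ and $h/k$ is $\succeq1$. Hence $\Delta h\succeq\psi(h)\succeq\psi(k)$. By (6) and (7), $s\psi(k)\ge\Psi/(64\Lambda)$. This completes the proof of the general lower bound.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every graph, every $A\ge3$ and every $n\ge1$,*
$$R(G,n)\ge e^{-C\sqrt{\ln NA}}\sum_i\min\{d_i,\sqrt{d_i/m}\}.$$

### 4.4 Discussion

Suppose that every edge has an endpoint of degree at most $A$. Then
$$\sum_id_i\eta_{d_i}\le2\sum_{ij\in G}\eta_{\min\{d_i,d_j\}}\le2\sqrt{\ln A}\,\Psi,$$
and Theorems 3.1 and 4.3 combine as follows.

**Corollary 4.4.** *On every such graph, and at every budget $n\ge1$,*
$$e^{-C\sqrt{\ln NA}}\,\Psi\le R(G,n)\le1000\sqrt{\ln A}\;\Psi.$$
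*In particular, every $d$-regular graph with $d\le A$ and $N\le A^{O(1)}$ has $n^*(G,\varepsilon)=A^{2\pm o(1)}/(d\varepsilon^2)$ for $\varepsilon\le e^{-C\sqrt{\ln NA}}$.*

Up to these factors, nothing changes at $m=1$. What matters is $md_i$, the number of samples that an agent's tables together hold about a typical fixed joint action. For a given relative accuracy, more coupling therefore makes exploration cheaper.

The results have limits. The factor in Theorem 4.3 cannot be replaced by a constant, as large stars show, but we do not know its optimal size. For $d$-regular graphs with $d>A$, our bounds match only at fixed $\varepsilon$, where $n^*$ lies between $\Omega(A)$ and $O(A\ln A)$. The $A^{3/2}$ rate for stars requires $e^{\Omega(\sqrt A)}$ spokes. Finally, we count only pulls. The last step of FracVMax is an exact maximisation, which is expensive on dense graphs.

## 5 RELATED WORK

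The closest work is [3], from which we take the model, the threshold $m$ and the form of the estimator. We do not rely on its PAC theorem, whose derivation applies Hoeffding's inequality to an arm selected from the data. A union bound over joint actions would add $N\ln A$ to $\ln(2/\delta)$, giving $m$ of order $\ln A/(d\varepsilon^2)$ at fixed $\delta$. Theorem 3.1 shows that for $d\le A$ this value works without rounding.

For cumulative regret, MAUCE [4] and MATS [23] have bounds in terms of the number of local arms. Jin et al. [15] give frequentist bounds that are nearly tight for a constant number of tables. General semi-bandit algorithms [1] imply $R(G,n)=O(\rho/\sqrt m)$, which is trivial for $m\le1$. Jamshidi et al. [13] give graph-dependent bounds under network interference, with an algorithm that starts by sampling every local configuration. For exact identification, Vannella et al. [22] derive an instance-specific lower bound and an algorithm that matches an approximation of it. Other work shares information through common arms [10] or a common parameter [20], whereas our tables are unrelated.

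Subsampling theorems for constraint satisfaction [2, 5] also exploit high degree. They retain whole tables on a sample of the variables. In our setting every table is observed, but only at a small fraction of its entries. The one-sided analysis of FracVMax combines Janson's idea [14] with the loss-based estimates familiar from adversarial bandits [1].

The $\sqrt A$ threshold for stars originates in the approximate inclusion–exclusion of Linial and Nisan [17]. The dependence on $\ln s$ parallels the degree–weight trade-off for OR of Huang and Viola [12]. Lemma 4.1 is a noisy, adaptive relative of bounded indistinguishability [6, 12] and of moment matching for support estimation [24]. Its dual polynomial follows [21, 7]. Kong et al. [16] showed that estimating an optimal value can be cheaper than finding an optimal policy in linear contextual bandits.

## 6 CONCLUSION

A team can identify a near-optimal joint action while leaving most of every reward table unobserved. Uniform exploration with fractional optimism is minimax optimal, up to a subpolynomial factor, on every graph with degrees at most $A$. Stars allow a different saving, based on averaging signed estimates, and at fixed accuracy we have determined it up to constants.

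Three questions remain open: the fixed-accuracy complexity of an arbitrary graph, the extension of Theorem 4.3 to arbitrary hypergraphs, and how much of the saving is available in polynomial time.

## REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and G. Lugosi. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39.

[2] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. 2011. Subsampling mathematical relaxations and average-case complexity. In *SODA*.

[3] E. Bargiacchi, R. Avalos, T. Verstraeten, P. Libin, A. Nowé, and D. M. Roijers. 2022. Multi-agent RMax for multi-agent multi-armed bandits. In *ALA Workshop*.

[4] E. Bargiacchi, T. Verstraeten, D. M. Roijers, A. Nowé, and H. van Hasselt. 2018. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. In *ICML*.

[5] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta. 2026. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

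[6] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

[7] M. Bun and J. Thaler. 2013. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. In *ICALP*.

[8] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

[9] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society* 56.

[10] E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh. 2013. Distributed exploration in multi-armed bandits. In *NIPS*.

[11] P. Høyer, M. Mosca, and R. de Wolf. 2003. Quantum search on bounded-error inputs. In *ICALP*.

[12] X. Huang and E. Viola. 2019. Approximate degree-weight and indistinguishability. ECCC TR19-085.

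[13] F. Jamshidi, M. Shahverdikondori, and N. Kiyavash. 2026. Graph-dependent regret bounds in multi-armed bandits with interference. In *UAI*.

[14] S. Janson. 1990. Poisson approximation for large deviations. *Random Structures & Algorithms* 1.

[15] T. Jin, H.-L. Hsu, W. Chang, and P. Xu. 2024. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. In *AAAI*.

[16] W. Kong, G. Valiant, and E. Brunskill. 2020. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*.

[17] N. Linial and N. Nisan. 1990. Approximate inclusion-exclusion. *Combinatorica* 10.

[18] M. Naor and A. Shamir. 1994. Visual cryptography. In *EUROCRYPT*.

[19] K. Rao and S. Whiteson. 2012. V-MAX: tempered optimism for better PAC reinforcement learning. In *AAMAS*.

[20] G. Rizk, A. Thomas, I. Colin, R. Laraki, and Y. Chevaleyre. 2021. Best arm identification in graphical bilinear bandits. In *ICML*.

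[21] R. Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.

[22] F. Vannella, A. Proutiere, and J. Jeong. 2023. Best arm identification in multi-agent multi-armed bandits. In *ICML*.

[23] T. Verstraeten, E. Bargiacchi, P. Libin, J. Helsen, D. M. Roijers, and A. Nowé. 2020. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. *Scientific Reports* 10.

[24] Y. Wu and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
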